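# Optimal Delay and the Price of Feedback in Distributed Quickest Detection of Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor network estimates an unknown parameter from one-bit samples, and adversaries inject unknown constant offsets at every sensor outside a nonempty secure set. We determine, up to an additive constant, the least Lorden delay compatible with an expected false alarm period $\kappa$. For a constant parameter it is $[\ln\kappa+\frac{N_{\mathcal A}}2\ln\ln\kappa+O(1)]/I$, where $N_{\mathcal A}$ counts the insecure sensors and $I$ is a Jensen–Shannon information. The same delay is attainable when false alarms must be controlled under every deterministic drift of the parameter. If the drift may react to past samples, $N_{\mathcal A}$ becomes $N_{\mathcal A}+\varphi$ for an explicit $\varphi\in(0,1)$. These formulas concern attacks in a compact set, with the parameter constant after the attack. A detector can reduce the numerator by $x$ only on a set of attacks of volume $O(e^{-x})$. Every sensor of a fixed connected network attains these delays with one scalar consensus round per sample.

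The formulas follow from a general law for conditionally independent finite-alphabet sensors whose unattacked distributions range over a compact convex set of positive laws. Let $\lambda_i\in[0,1]$ be the eigenvalues, relative to the Fisher information, of the Hessian of the divergence to this set. Under feedback, the coefficient of $\frac12\ln\ln\kappa$ is $\sum_i\lambda_i+o(1)$ for almost every attack, with no smoothness assumption. Without feedback, and under a constant-rank condition, it is the number of $\lambda_i$ equal to one.

## I. Introduction

A network that estimates a physical quantity $\theta$ from quantized samples can be misled by false data injected at some of its nodes. Zhang and Wang [1] posed the problem of detecting such an attack quickly, without a fusion center, when both $\theta$ and the injected offsets are unknown. Their network has two sources of trusted data: secure sensors and an initial secure period. They gave a threshold, linear in $\kappa$, that keeps the expected false alarm period of a generalized CUSUM test above $\kappa$, and they approximated this test by running consensus. The delay was studied by simulation, and its optimal value was left undetermined.

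Secure sensors also make a more demanding goal reasonable. A real change of $\theta$ moves all sensors together, while an attack moves only the insecure ones. One may therefore ask for a detector that tolerates every movement of $\theta$. The movement may be *open-loop*, meaning fixed in advance, or *closed-loop*, meaning dependent on past samples. The second case arises when the estimate drives an actuator, or when the sensors recenter a common quantizer threshold.

### A. Summary of Results

Suppose that at least one of the $N$ sensors is secure and $N_{\mathcal A}\ge1$ are not. Let $r_j$ be the probability, constant in time, that sensor $j$ outputs a one after the attack, and let $\bar r$ be the average of the $r_j$. With $D$ the Kullback–Leibler divergence, put

$$I=\sum_{j=1}^N D(r_j\|\bar r),\qquad \varphi=\frac{\sum_{j=1}^N(r_j-\bar r)^2}{N\bar r(1-\bar r)}.\tag{1}$$

For attacks in a compact set, the optimal delays are as follows.

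| Unattacked parameter | $I\times$ optimal delay |
|---|---|
| Constant | $\ln\kappa+\frac12N_{\mathcal A}\ln\ln\kappa+O(1)$ |
| Open-loop drift | $\ln\kappa+\frac12N_{\mathcal A}\ln\ln\kappa+O(1)$ |
| Closed-loop drift | $\ln\kappa+\frac12(N_{\mathcal A}+\varphi)\ln\ln\kappa+O(1)$ |

Each upper bound is attained by one detector for all these attacks, and can be implemented by consensus. Each lower bound applies to all detectors, including centralized and randomized ones, outside a small set of attacks (Definition 1). Thus arbitrary open-loop drift costs only a constant, while feedback costs a fraction of one unknown parameter.

Our main result, Theorem 1, gives the closed-loop delay up to $O(1)$ for any compact convex set of positive unattacked distributions on finite alphabets. The usual parameter count is replaced by a trace, which need not be an integer. Theorem 2 gives the constant and open-loop delay under a constant-rank condition. Proposition 1 gives a coarser guarantee when the drift continues after the attack.

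### B. Related Work

CUSUM is exactly optimal for Lorden's criterion [2] when both laws are known [3]. For a known pre-change law and an unknown post-change parameter, the $\ln\ln\kappa$ term is classical [4], [5]; see [6] for recent work. For composite pre-change classes, [7]–[10] establish first-order optimality. In fixed-sample testing of convex classes, an adaptive adversary does not change the Stein exponent [11]. We identify its effect at the next order in the sequential problem.

The closest work is that of Hao and Grünwald [12]. For exponential-family nulls, they computed the expected growth of a plug-in sequence of projected likelihood ratios and found a non-integer trace in its logarithmic term. Our closed-loop detector uses that plug-in construction, the averaging inequality of Turner, Ly and Grünwald [13], and the restarting scheme of [14], [15]. The principal new point is the converse: no detector can avoid the trace term under feedback, whereas it can be avoided under open-loop drift.

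The volume argument in our converse follows Rissanen [16]. The stopping-time inequality (6) is of the type studied in [10]; here we derive it, after a suitable history, from the ordinary false alarm constraint. The open-loop calculation is related to boundary-crossing estimates for generalized likelihood ratios [17]. Consensus change detectors with known laws appear in [18], [19].

Section II sets up the problem. Sections III and IV treat closed-loop and open-loop drift. Section V gives the distributed result, Section VI gives examples, and Section VII concludes.

## II. Problem Statement and Background

### A. Problem Statement

In the *one-bit network*, sensor $j$ records

$$u_j^{(t)}=\mathbb 1\{\theta_t+\mu_j+n_j^{(t)}>\tau\}$$

in slot $t$. The noises are i.i.d., with a continuous cdf that is strictly increasing on $\mathbb R$. The offset $\mu_j$ is zero before the attack and at secure sensors. After the attack, $\mu_j\ge b>0$ at each insecure sensor. The model of [1] has $\theta_t\equiv\theta$.

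We work in a more general model. The sensors form groups, and group $g$ has $N_g$ sensors and a finite alphabet $\mathcal X_g$. A *state* $r=(r_g)$ assigns a strictly positive probability vector to each group. The states form an open convex set $\mathcal R$ of dimension $k=\sum_g(|\mathcal X_g|-1)$, on which we fix affine coordinates.

Under $Q_r$ the sensors are independent, and those in group $g$ have law $r_g$. Let $X_t$ list the empirical distributions of the groups in slot $t$, and put $\bar X_n=n^{-1}\sum_{t\le n}X_t$. Under $Q_r$, the vector $X_t$ has mean $r$ and an invertible covariance $\Sigma_r$. The divergence between $Q_r$ and $Q_s$ is

$$D(r\|s)=\sum_gN_gD(r_g\|s_g).$$

Its Hessian in $s$ at $s=r$ is the Fisher information $\Sigma_r^{-1}$.

Let $\mathcal C\subset\mathcal R$ be nonempty, compact and convex. Without an attack, slot $t$ has conditional law $Q_{y_t}$ given the past, where $y_t\in\mathcal C$. We consider three classes of sequences $(y_t)$:

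- *constant* sequences;
- *open-loop drifts*, which are arbitrary deterministic sequences;
- *closed-loop drifts*, in which $y_t$ is any function of the earlier observations.

After an attack, the slots are i.i.d. with law $Q_r$, and we write $\mathbb P_r,\mathbb E_r$. The unknown state $r$ lies in a compact set $K\subset\mathcal R\setminus\mathcal C$ of positive volume.

In the one-bit network, the secure sensors form one group and each insecure sensor forms its own. The unattacked states are those with all coordinates equal. Taking instead a single sensor gives change detection for a general convex pre-change class.

### B. Quickest Detection

After $M\ge0$ secure slots, monitoring starts in slot 1. A detector is a possibly randomized stopping time $T\ge1$. A history $x$, consisting of the secure slots and $t\ge0$ further slots, is *surviving* if $\mathbb P(T>t\mid x)>0$. The delay is

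$$J_r(T)=\sup_{x\text{ surviving}}\mathbb E_r[T-t\mid x,\,T>t].\tag{2}$$

This is Lorden's criterion as used in [1], up to a shift of one slot. Conditioning also on the detector's randomization could only increase it. The false alarm constraint is

$$\mathbb E\,T\ge\kappa\quad\text{for every unattacked sequence in the chosen class.}\tag{3}$$

Throughout, $L=\ln\kappa$ is sufficiently large. The positive constants $c,C$ may change from line to line. They do not depend on $\kappa$, $M$, $T$, the drift, or $r\in K$.

Define the nearest unattacked state and its distance by

$$\pi(r)=\arg\min_{y\in\mathcal C}D(r\|y),\qquad I(r)=D(r\|\pi(r)).$$

**Definition 1.** The *optimal delay* is $[\Lambda_\kappa(r)+O(1)]/I(r)$ if some detector satisfying (3) has $I(r)J_r(T)\le\Lambda_\kappa(r)+C$ for all $r\in K$, and every detector satisfying (3) obeys

$$\int_K\exp\{\Lambda_\kappa(r)-I(r)J_r(T)\}\,dr\le C.\tag{4}$$

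By Markov's inequality, (4) confines the attacks with $I(r)J_r(T)\le\Lambda_\kappa(r)-x$ to a set of volume at most $Ce^{-x}$. It also gives the minimax bound $\sup_K[I(r)J_r(T)-\Lambda_\kappa(r)]\ge-C$. An exceptional set is unavoidable, since a CUSUM test can be tuned to one attack.

### C. Two Notions of Dimension

For $s\in\mathcal R$, define an affine function $\ell_s$ and a regret $R$ by

$$\ell_s(x)=\sum_gN_g\sum_{a\in\mathcal X_g}x_g(a)\ln\frac{s_g(a)}{\pi(s)_g(a)},\qquad R(r,s)=I(r)-\ell_s(r).$$

Thus $\ell_s(X_t)$ is the log-likelihood ratio of $Q_s$ to $Q_{\pi(s)}$, and its mean under $Q_r$ is $I(r)-R(r,s)$.

**Lemma 1.** Let $r,s\in\mathcal R$ and $y\in\mathcal C$.

(a) $\mathbb E_y\,e^{\ell_s(X_1)}\le1$.

(b) $D(r\|\pi(s))=I(r)+D(r\|s)-R(r,s)$, and $0\le R(r,s)\le D(r\|s)$.

(c) $D(r\|y)\ge I(r)+c|y-\pi(r)|^2$, uniformly for $r$ in a compact set.

(d) $I$ is convex and differentiable, with tangent $\ell_s$ at $s$. The derivative $\pi'(r)$ exists for almost every $r$. Wherever it exists,

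$$\Sigma_r\nabla^2I(r)=\mathrm{Id}-\Sigma_r\Sigma_{\pi(r)}^{-1}\pi'(r),\tag{5}$$

and this matrix is diagonalizable with eigenvalues $\lambda_1,\dots,\lambda_k\in[0,1]$.

*Proof.* See Appendix A. ∎

The two dimensions that govern the delay are

$$d(r)=\sum_i\lambda_i,\qquad d_0(r)=\#\{i:\lambda_i=1\}=k-\operatorname{rank}\pi'(r).$$

## III. Sequential Attack Detection under Closed-Loop Drift

### A. A Plug-In Detector

Divide time into frames of $f$ slots, where $f\ge1$ is fixed. Choose a compact convex set $\mathcal B\subset\mathcal R$ whose interior contains $K$. Constants may depend on $f$ and $\mathcal B$.

Let $s_t$ be the Euclidean projection of $\bar X_n$ onto $\mathcal B$, where $n=f\lfloor(t-1)/f\rfloor$. For $n=0$, use a fixed point of $\mathcal B$. Projection does not increase the distance to $r\in K$, so $\mathbb E_r|s_t-r|^4\le C/t^2$. Put

$$\rho_L(r)=\sum_{t\le L}\mathbb E_rR(r,s_t).$$

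**Lemma 2.** Uniformly on $K$,
$$\sum_{t\le L}\mathbb E_rD(r\|s_t)=\tfrac k2\ln L+O(1).$$
Wherever $\pi'(r)$ exists, $\rho_L(r)=(\frac12d(r)+o(1))\ln L$. If $\pi$ is $C^2$ near $K$, then $\rho_L(r)=\frac12d(r)\ln L+O(1)$ uniformly on $K$.

*Proof.* See Appendix B. ∎

Let $n_*$ be the least multiple of $f$ with $n_*\min_KI\ge2L$. At every frame boundary, start a new test. Counting slots from its own start, the test computes

$$Z_n=\sum_{t\le n}\ell_{s_t}(X_t)$$

at each frame end, and is discarded after $n_*$ slots. The detector $T_{\rm CL}$ stops when some test has $Z_n\ge L$.

Since $\ell_s$ is affine, the detector needs only the symbol counts in each frame. Each test is updated recursively, and $O(L)$ tests are active at once.

### B. Consequences of the False Alarm Constraint

Constraint (3) controls only a mean. We first show that it controls the probability of an early alarm after a suitably chosen history.

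**Lemma 3.** Let $\mathcal C'\subseteq\mathcal C$ be nonempty. Suppose that (3) holds for all closed-loop drifts in $\mathcal C'$, and that $J_r(T)<\infty$ for some $r\in K$. Then there is a surviving history after which the remaining time $T'$, conditioned on survival, satisfies

$$\mathbb P(T'\le\sigma)\le\frac{1+\mathbb E\sigma}{\kappa}\tag{6}$$

for every closed-loop drift in $\mathcal C'$ and every stopping time $\sigma$ of the subsequent observations. Also, $\mathbb E_rT'\le J_r(T)$ for all $r$.

*Proof.* For a surviving history $x$ ending in slot $t$, let $v(x)$ be the infimum of $\mathbb E[T-t\mid x,T>t]$ over subsequent drifts in $\mathcal C'$. Put $v^*=\sup_xv(x)$.

Take $r$ with finite delay and $n=\lceil2J_r(T)\rceil$. From every surviving history, the detector stops within $n$ slots with $\mathbb P_r$-probability at least $1/2$. Under a constant $y\in\mathcal C'$, this probability is at least $c^n/2$. Hence $v^*<\infty$. Moreover $v^*\ge\kappa$, because a drift can begin a nearly minimizing continuation at the end of the secure period.

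Choose $x$ with $v(x)\ge v^*-1$. We may assume $\mathbb E\sigma<\infty$. After $x$, follow the given drift until $\sigma$, and then a continuation that is arbitrarily close to minimizing. This gives

$$v^*-1\le\mathbb E\sigma+\mathbb P(T'>\sigma)\,v^*,$$

which implies (6). The last assertion follows from (2). ∎

The next lemma converts (6) into a single measure that must place mass near every quickly detected attack.

**Lemma 4.** Let $\mathbb P$ be generated by a closed-loop drift $(y_t)$, and suppose that $T'\ge1$ satisfies (6) under $\mathbb P$. There is a measure $\nu$ of total mass at most $C$ such that, for all $r\in K$ with $\mathbb E_rT'<\infty$,

$$\int e^{-L|z-r|^2}\nu(dz)\ge\exp\Big\{L-\mathbb E_r\sum_{t\le T'}D(r\|y_t)-C\Big\}.\tag{7}$$

*Proof.* Put $\delta=\frac12\operatorname{dist}(K,\mathcal C)$. Call a time $n$ *quiet* if $n=0$ or $\operatorname{dist}(\bar X_n,\mathcal C)\le\delta$.

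The average of $y_1,\dots,y_n$ lies in $\mathcal C$. By the Azuma–Hoeffding inequality, $n$ therefore fails to be quiet with $\mathbb P$-probability at most $Ce^{-cn}$. So the first quiet time $\sigma_i\ge i$ has $\mathbb E\sigma_i\le i+C$.

On $\{T'<\infty\}$, let $\zeta$ be the last quiet time not exceeding $T'$. If $\zeta<i$, then $T'\le\sigma_i$. Thus (6) gives $\mathbb P(T'<\infty,\zeta<i)\le(i+C)/\kappa$. Define

$$\nu(A)=\kappa\,\mathbb E\big[(1+\zeta)^{-2};\ T'<\infty,\ \bar X_{T'}\in A\big].$$

Its total mass is at most $\sum_{i\ge1}\big(i^{-2}-(i+1)^{-2}\big)(i+C)\le C$.

Change measure to $\mathbb P_r$ at time $T'$ and apply Jensen's inequality. The log-likelihood increments are bounded and $\mathbb E_rT'<\infty$, so optional stopping applies. The logarithm of the left side of (7) is then at least

$$L-\mathbb E_r\sum_{t\le T'}D(r\|y_t)-2\,\mathbb E_r\ln(1+\zeta)-L\,\mathbb E_r|\bar X_{T'}-r|^2.$$

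Under $\mathbb P_r$, time $n$ is quiet with probability at most $Ce^{-cn}$, so the third term is bounded.

For the last term, let $C_1>1$ bound all one-slot likelihood ratios between states in $K$ and in $\mathcal C$. Put $n_0=\lceil L/(2\ln C_1)\rceil$. By (6),

$$\mathbb P_r(T'\le n_0)\le C_1^{n_0}(1+n_0)/\kappa\le C/L.$$

Doob's inequality for the reverse martingale $\bar X_n$ gives $\mathbb E_r\sup_{n\ge n_0}|\bar X_n-r|^2\le C/L$. Hence the last term is bounded as well. ∎

### C. The Optimal Delay

**Theorem 1.** For every nonempty compact convex $\mathcal C\subset\mathcal R$, the optimal delay under closed-loop drift is

$$\frac{L+\rho_L(r)+O(1)}{I(r)},$$

and $T_{\rm CL}$ attains it. For almost every $r$, $\rho_L(r)/\ln L\to d(r)/2$. If $\pi$ is $C^2$ near $K$, the optimal delay is

$$\frac{\ln\kappa+\frac12\operatorname{tr}\big(\Sigma_r\nabla^2I(r)\big)\ln\ln\kappa+O(1)}{I(r)}.$$

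*Proof.* By Lemma 2, it suffices to prove the first assertion.

*False alarms.* Let $S_i$ be the sum of $e^Z$ at the end of frame $i$ over all $i$ tests started, with discarded tests continued for this purpose. By Lemma 1(a), $S_i-i$ is a supermartingale under every closed-loop drift. In the alarm frame $i^*$ we have $S_{i^*}\ge\kappa$. If $\mathbb Ei^*<\infty$, optional stopping and Fatou's lemma give $\kappa\le\mathbb Ei^*$. So (3) holds.

*Upper bound.* After any history, a new test starts within $f$ slots and sees only attacked data. Let $U\le n_*$ be its duration. The process

$$Y_n=Z_n-nI(r)+\sum_{t\le n}R(r,s_t)$$

is a martingale with bounded increments, and $Z_U\le L+C$. Since $0\le\mathbb E_rR(r,s_t)\le C/t$ and $n_*\le CL$,

$$I(r)\,\mathbb E_rU\le L+C+\sum_{t\le n_*}\mathbb E_rR(r,s_t)\le L+\rho_L(r)+C.$$

If the test is discarded without an alarm, then either $Y_{n_*}<-L/2$ or $\sum_{t\le n_*}R(r,s_t)>L/2$. These two variables have second moments $O(L)$ and $O(\ln^2L)$, the latter by Minkowski's inequality. Failure therefore has probability at most $C/L$.

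After a failure, repeat the argument with the test that starts at that moment. This yields

$$J_r(T_{\rm CL})\le f+\frac{\mathbb E_rU}{1-C/L}\le\mathbb E_rU+C.$$

*Lower bound.* Let $T$ satisfy (3). Since $\rho_L\le\frac k2\ln L+C$, attacks with $I(r)J_r(T)>2L$ contribute at most $C$ to (4). Let $K_T$ be the set of remaining attacks, and assume it is nonempty.

Take $T'$ from Lemma 3 with $\mathcal C'=\mathcal C$. Apply Lemma 4 to the drift

$$y_t=\pi(s_t),\tag{8}$$

where $s_t$ is computed from the data after the chosen history. By Lemma 1(b), $D(r\|y_t)=I(r)+\Delta_t$, where

$$0\le\Delta_t=D(r\|s_t)-R(r,s_t)\le C|s_t-r|^2.$$

For $r\in K_T$, Markov's inequality gives $\mathbb P_r(T'\ge t)\le CL/t$. Use Lemma 2 for $t\le L$ and the Cauchy–Schwarz inequality for $t>L$:

$$\mathbb E_r\sum_{t\le T'}\Delta_t\le\sum_{t\le L}\mathbb E_r\Delta_t+\sum_{t>L}\frac Ct\sqrt{\frac Lt}\le\frac k2\ln L-\rho_L(r)+C.$$

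Substitution in (7) gives

$$e^{L+\rho_L(r)-I(r)J_r(T)}\le CL^{k/2}\int e^{-L|z-r|^2}\nu(dz).$$

Integrate over $r\in K_T$. The Gaussian integral is at most $CL^{-k/2}$ and $\nu$ has bounded mass, so (4) follows. ∎

The drift (8) explains the fractional dimension. It estimates which attack the data resemble and moves to the unattacked state nearest to that attack. The unknown attack costs the detector $\frac k2\ln L$. The tracking errors of the drift return about $\frac{k-d}2\ln L$ of this, leaving $\frac d2\ln L$.

### D. Drift after the Attack

**Proposition 1.** Suppose that the post-attack state $r_t$ may follow any closed-loop drift in a nonempty compact convex set $K_1\subseteq K$. Let $r^*$ minimize $I$ on $K_1$. The worst-case delay of $T_{\rm CL}$ is at most $(L+C\ln L)/I(r^*)$. Every detector satisfying (3) for constant sequences has worst-case delay at least $(L-C)/I(r^*)$.

*Proof.* Consider a test started after the attack. Let $\beta$ be the last time at which $\bar X_n\notin\mathcal B$, or zero if there is none. By convexity of $K_1$ and the Azuma–Hoeffding inequality, $\beta$ has a uniformly exponential tail. At frame ends $n>\beta$,

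$$Z_{n+f}-Z_n=(n+f)I(\bar X_{n+f})-nI(\bar X_n)-(n+f)R(\bar X_{n+f},\bar X_n).$$

The subtracted regret term is at most $C/n$. Sum these identities, use $I\ge\ell_{r^*}$, and bound the earlier increments by a constant. For all frame ends $n\le n_*$, this gives

$$Z_n\ge\sum_{t\le n}\ell_{r^*}(X_t)-C(\beta+\ln L).$$

Optimality of $r^*$ gives $\ell_{r^*}(r_t)\ge I(r^*)$. Optional stopping then yields $I(r^*)\mathbb EU\le L+C\ln L$. The failure probability is $O(1/L)$, by the tail bound on $\beta$ and the Azuma–Hoeffding inequality. We repeat the test as before.

For the lower bound, take $r_t\equiv r^*$. Apply Lemmas 3 and 4 with $\mathcal C'=\{\pi(r^*)\}$, and bound the left side of (7) by $C$. ∎

## IV. Sequential Attack Detection under Open-Loop Drift

Without feedback, the drift (8) is unavailable. We determine the resulting gain under the following condition.

**Condition 1.** Near $K$, the map $\pi$ is $C^1$ and its derivative has constant rank $m$.

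Then $d_0=k-m$ is constant. Choose a compact neighborhood $K'$ of $K$ that is disjoint from $\mathcal C$ and lies in the interior of $\mathcal B$ and of the region in Condition 1.

The detector $T_{\rm OL}$ examines, at each frame end, the windows formed by the most recent whole frames, with $n\le n_*$ slots. It stops if the mean $\bar X_n$ of some window satisfies

$$\bar X_n\in K',\qquad nI(\bar X_n)\ge h:=L+\tfrac12d_0\ln L+C_0.\tag{9}$$

Here $C_0$ is a sufficiently large constant.

**Theorem 2.** Under Condition 1, the optimal delay is

$$\frac{\ln\kappa+\frac12d_0\ln\ln\kappa+O(1)}{I(r)}$$

both for constant sequences and for open-loop drifts. The detector $T_{\rm OL}$ attains it in both cases.

*Proof.* We prove the lower bound for constant sequences and the upper bound for open-loop drifts.

*Lower bound.* We may assume that some $J_r(T)$ is finite. By the constant rank theorem, $K$ is covered by finitely many bi-Lipschitz coordinate boxes $r=\psi(a,w)$, with $a\in\mathbb R^m$ and $w\in\mathbb R^{d_0}$, in which $\pi$ depends only on $a$.

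Fix $a$ and let $y$ be the corresponding value of $\pi$. Apply Lemma 3 with $\mathcal C'=\{y\}$ and Lemma 4 with $y_t\equiv y$. For $r=\psi(a,w)\in K$ we have $D(r\|y)=I(r)$, so

$$e^{L-I(r)J_r(T)}\le C\int e^{-L|z-\psi(a,w)|^2}\nu_a(dz).$$

The integral of the right side over $w$ is at most $CL^{-d_0/2}$. Integrating over $a$ and summing over the boxes proves (4).

*A bound on window means.* Consider a window with deterministic states $y_1,\dots,y_n$ and average $\bar y\in\mathcal C$. We claim that, for $x\in K'$,

$$\mathbb P(\bar X_n=x)\le Cn^{-k/2}\exp\{-nI(x)-cn|\pi(x)-\bar y|^2\}.\tag{10}$$

Tilt the law of each symbol in group $g$ by the factor $x_g(a)/\bar y_g(a)$. The normalizing constant in slot $t$ is

$$A_{t,g}=\sum_ay_{t,g}(a)\,x_g(a)/\bar y_g(a).$$

For each $g$, these constants average to one over $t$, so their product is at most one. Writing $\widetilde{\mathbb P}$ for the tilted law, we obtain

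$$\mathbb P(\bar X_n=x)\le e^{-nD(x\|\bar y)}\,\widetilde{\mathbb P}(\bar X_n=x).$$

The tilted symbols are independent, and their probabilities are bounded below. Each can therefore be represented as a uniform symbol with a fixed positive probability, and as a draw from some other law otherwise. Except with probability $Ce^{-cn}$, every group contains at least $cn$ uniform symbols.

Condition on the positions of the uniform symbols and on the values of all other symbols. By Stirling's formula, the largest point probability of the remaining multinomial counts is $O(n^{-k/2})$. Together with Lemma 1(c), this proves (10).

*False alarms.* The inequality (13) in Appendix A, which characterizes $\pi(x)$, is linear in $x$. It also holds with $\pi(x)$ in place of $x$. Hence $\pi$ is constant on the segment from $\pi(x)$ to $x$, and $\pi'(x)(x-\pi(x))=0$. On the other hand, convexity gives

$$\nabla I(x)\cdot(x-\pi(x))\ge I(x)>0.$$

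It follows that $d_0\ge1$. It also follows that, near each point of $K'$, the function $I$ and $m$ suitable components of $\pi$ can be completed to a system of coordinates.

A window satisfying (9) has $n\ge cL$. The possible values of $\bar X_n$ are $c/n$-separated, and $I$ and $\pi$ are Lipschitz on a small compact neighborhood $K''$ of $K'$. We may therefore compare the sum of (10) with an integral. The probability of (9) is at most

$$Cn^{k/2}\int_{K''}\mathbb 1\{nI(x)\ge h-C\}\,e^{-nI(x)-cn|\pi(x)-\bar y|^2}\,dx.$$

Use finitely many of the coordinate systems just described. Integration over $I$ contributes $Ce^{-h}/n$, and integration over the $m$ components of $\pi$ contributes $Cn^{-m/2}$. The probability is thus at most $Cn^{d_0/2-1}e^{-h}$.

Summing over $n\le n_*$ bounds the alarm probability at any time by $CL^{d_0/2}e^{-h}$. This is at most $1/(2\kappa)$ for large $C_0$. Hence $\mathbb P(T_{\rm OL}\le t)\le t/(2\kappa)$ for all $t$, which implies (3).

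*Upper bound.* When $\bar X_n\in K'$, Lemma 1(b) gives $nI(\bar X_n)\ge\sum_{t\le n}\ell_r(X_t)$. Under $\mathbb P_r$, the right side is a random walk with bounded increments and drift $I(r)$.

Let $U$ be the first frame end at which this walk reaches $h$, truncated at $n_*$. Then $U\ge cL$ and $I(r)\mathbb E_rU\le h+C$. By Hoeffding's inequality, the probability that the walk fails to reach $h$ by $n_*$, or that $\bar X_U\notin K'$, is $O(e^{-cL})$. Repeating after failures, as in Theorem 1, completes the proof. ∎

The two theorems expose a limitation of a standard way to build detectors. Suppose a detector multiplies nonnegative factors whose conditional means are at most one under every $y\in\mathcal C$. Suppose it stops when the sum or maximum of these products over starting times reaches $\kappa$. The false alarm argument of Theorem 1 makes it valid under feedback, so the lower bound of that theorem applies to it. Such a detector pays for $d$ dimensions even when the unattacked state is constant and $d_0$ would suffice.

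## V. Consensus-based Distributed Sequential Attack Detection

We return to the one-bit network. As in [1], attacks corrupt the measurements, while messages are relayed faithfully. The sensors use a doubly stochastic matrix $\mathbf W$, supported on the edges and the diagonal, with

$$\omega=\|\mathbf W-\mathbf 1\mathbf 1^{\mathsf T}/N\|_2<1.$$

Every connected undirected graph admits such a matrix.

**Theorem 3.** Consider a fixed connected one-bit network with at least one secure and one insecure sensor. Let $K$ consist of the states generated by a compact set of vectors $(\theta,\mu)$ with nonempty interior and $\mu_j\ge b$. Allow the unattacked parameter to take any real value, and define $I$ and $\varphi$ by (1).

For constant $\theta$ and for open-loop drift, the optimal delay is

$$\frac{\ln\kappa+\frac12N_{\mathcal A}\ln\ln\kappa+O(1)}{I}.\tag{11}$$

For closed-loop drift, it is

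$$\frac{\ln\kappa+\frac12(N_{\mathcal A}+\varphi)\ln\ln\kappa+O(1)}{I},\qquad 0<\varphi<1.\tag{12}$$

Both statements hold uniformly in the secure time $M\ge0$. Every sensor can attain these delays with one round of scalar consensus per slot.

*Proof.* *The two dimensions.* Here $k=N_{\mathcal A}+1$. Identify each binary law with its probability of a one. For every $p\in(0,1)$,

$$D(s\|p\mathbf 1)=\sum_{j=1}^ND(s_j\|\bar s)+N D(\bar s\|p).$$

Choose $\epsilon>0$ with $\bar s\in[2\epsilon,1-2\epsilon]$ for all $s\in\mathcal B$, and take $\mathcal C=\{p\mathbf 1:\epsilon\le p\le1-\epsilon\}$. Then $\pi(s)=\bar s\mathbf 1$ on $\mathcal B$. This map is linear and has rank one, so $d_0=N_{\mathcal A}$ and $I$ is given by (1).

The matrix $\Sigma_r$ is diagonal with entries $r_g(1-r_g)/N_g$. Equation (5) therefore gives

$$d(r)=k-\frac{\sum_jr_j(1-r_j)}{N\bar r(1-\bar r)}=k-1+\varphi.$$

The fraction is positive, so $\varphi<1$. The $r_j$ are not all equal, so $\varphi>0$. Theorems 1 and 2 now give (11) and (12) for this $\mathcal C$.

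*Unrestricted parameter.* Enlarging the unattacked class preserves the lower bounds. It remains to check the false alarms. For any $p\in[0,1]$ and $s\in\mathcal B$,

$$\mathbb E_{p\mathbf 1}\,e^{\ell_s(X_1)}=\prod_{j=1}^N\Big(1+\frac{(s_j-\bar s)(p-\bar s)}{\bar s(1-\bar s)}\Big)\le1,$$

because the factors are nonnegative and average to one. So $T_{\rm CL}$ remains valid.

For $T_{\rm OL}$, we verify (10) for arbitrary bit probabilities $p_1,\dots,p_n$. If at least half of them lie in $[\epsilon,1-\epsilon]$, the earlier proof applies. Those slots supply the uniform symbols, and the divergence identity above, with Pinsker's inequality, replaces Lemma 1(c).

Otherwise, more than half lie outside this interval. For such $p$ and for $s=x\in K'$, the factors above are not all equal. By compactness their product is at most $e^{-c}$. Markov's inequality gives $\mathbb P(\bar X_n=x)\le e^{-nI(x)-cn/2}$, which again implies (10).

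*Communication.* Choose the fixed frame length $f\ge N$ so that $Nf\omega^{\lfloor f/N\rfloor}<1/2$. During each frame, perform $N$ successive consensus runs of $\lfloor f/N\rfloor$ rounds each. In run $j$, sensor $j$ starts with its number of ones in the previous frame, and all other sensors start with zero.

At the end of that run, $N$ times the value at any sensor is within less than $1/2$ of this count. Rounding recovers it exactly. Every sensor can therefore execute $T_{\rm CL}$ or $T_{\rm OL}$ one frame late. This preserves (3) and adds at most $f$ to the delay. ∎

The secure time has no effect beyond the constant term, because Lorden's criterion takes the worst case over all past observations, including the secure ones. A secure sensor is different, since it continues to supply evidence after that history.

The drift (8) also has a simple meaning here. It sets the bit probability to $\bar s_t$, so that $\theta_t$ follows the network's own pooled estimate of $\theta$.

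## VI. Examples

### A. Weak and Strong Attacks

As the $r_j$ approach a common value in $(0,1)$, Taylor expansion gives $I\sim N\varphi/2$. The coefficient $\varphi/(2I)$ of $\ln\ln\kappa$ in the difference between (12) and (11) then tends to $1/N$. For weak attacks, this term amounts to about $\ln\ln\kappa$ extra one-bit samples over the whole network.

At the other extreme, let the secure probability approach zero and the attacked probabilities approach one. Then $\varphi\to1$, and feedback costs almost a full parameter.

### B. A Divergence Ball

The gap between the two dimensions can be much larger. Take one sensor with $k+1$ symbols, a positive law $y_0$, and

$$\mathcal C=\{y:D(y_0\|y)\le\varepsilon\}.$$

A Lagrange multiplier shows that $\pi(r)=y_0+\alpha(r)(r-y_0)$ is the radial projection onto the boundary. It is smooth outside $\mathcal C$ and has rank $k-1$, so $d_0=1$.

For fixed $r\ne y_0$, we have $\pi'(r)=O(\sqrt\varepsilon)$ as $\varepsilon\to0$. Hence $d(r)=k-O(\sqrt\varepsilon)$ by (5). Feedback can thus multiply the second-order term by a factor arbitrarily close to $k$.

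## VII. Conclusions

We have determined the optimal Lorden delay for the attack detection problem of [1] up to an additive constant, in the sense of Definition 1, for compact attack sets and networks with a secure sensor. Local communication attains it. Arbitrary open-loop drift of the unattacked parameter changes only the constant, while feedback adds an explicit fractional dimension.

In the general finite-alphabet model, the closed-loop dimension is the sum of the eigenvalues in (5). Under Condition 1, the open-loop dimension counts only those equal to one. We have not optimized the additive constants or their dependence on the network.

## Appendix A: Proof of Lemma 1

The function $y\mapsto D(s\|y)$ is strongly convex, uniformly for $s$ in a compact set. This gives uniqueness of $\pi(s)$ and proves (c).

The necessary and sufficient first-order condition for the minimizer is

$$\sum_gN_gA_g\le N\quad\text{for all }y\in\mathcal C,\qquad A_g=\sum_a\frac{y_g(a)s_g(a)}{\pi(s)_g(a)}.\tag{13}$$

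By independence, $\mathbb E_ye^{\ell_s(X_1)}=\prod_gA_g^{N_g}$. The arithmetic–geometric mean inequality now proves (a).

Direct calculation gives $D(r\|\pi(s))=D(r\|s)+\ell_s(r)$, which is the identity in (b). Its left side is at least $I(r)$, so $R(r,s)\le D(r\|s)$. By Jensen's inequality and (a),

$$-R(r,s)=\mathbb E_r[\ell_s(X_1)-\ell_r(X_1)]\le\ln\mathbb E_{\pi(r)}e^{\ell_s(X_1)}\le0.$$

This proves (b).

It follows that $I=\sup_s\ell_s$ is convex. Also, $I(r)-\ell_s(r)=O(|r-s|^2)$ as $r\to s$, so $\ell_s$ is the tangent of $I$ at $s$.

Let $\eta$ be the gradient of $s\mapsto\sum_gN_g\sum_as_g(a)\ln s_g(a)$. It is a diffeomorphism with derivative $\Sigma_s^{-1}$, and

$$\nabla I(s)=\eta(s)-\eta(\pi(s)).$$

Thus $\pi$ is differentiable exactly where $\nabla I$ is. The gradient of a differentiable convex function is differentiable almost everywhere, by Alexandrov's theorem [20, Theorem 13.51]. Differentiating the last display gives (5). At such a point,

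$$R(r,s)=\tfrac12(s-r)^{\mathsf T}\nabla^2I(r)(s-r)+o(|s-r|^2).\tag{14}$$

Part (b) then implies $0\preceq\nabla^2I(r)\preceq\Sigma_r^{-1}$. Since $\Sigma_r\nabla^2I(r)$ is similar to the symmetric matrix $\Sigma_r^{1/2}\nabla^2I(r)\Sigma_r^{1/2}$, (d) follows. ∎

## Appendix B: Proof of Lemma 2

Let $t>f$ and $n=f\lfloor(t-1)/f\rfloor$. Except with probability $Ce^{-cn}$, we have $s_t=\bar X_n$. For any matrix $H$,

$$\mathbb E_r(\bar X_n-r)^{\mathsf T}H(\bar X_n-r)=\frac{\operatorname{tr}(\Sigma_rH)}n.$$

Also, $\mathbb E_r|\bar X_n-r|^3\le Cn^{-3/2}$. Taylor expansion therefore gives

$$\mathbb E_rD(r\|s_t)=\frac{k}{2n}+O(n^{-3/2})$$

uniformly on $K$.

If $\pi'(r)$ exists, then for each $\varepsilon>0$ the remainder in (14) is bounded on $\mathcal B$ by $\varepsilon|s-r|^2+C_{\varepsilon,r}|s-r|^3$. Hence $\mathbb E_rR(r,s_t)=(d(r)+o(1))/(2n)$.

If $\pi$ is $C^2$ near $K$, then $I$ is $C^3$ there. The remainder in (14) is then $O(|s-r|^3)$ uniformly for $r\in K$ and $s\in\mathcal B$, so $\mathbb E_rR(r,s_t)=d(r)/(2n)+O(n^{-3/2})$.

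The terms with $t\le f$ are bounded, and $t-f\le n<t$. Summing over $t\le L$ proves all three assertions. ∎
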